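# A short proof of the inequalities for the tensor product of greedy bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Psi$ be a normalized greedy basis for $L_p([0,1))$, $1<p<\infty$. Kerkyacharian, Picard and Temlyakov showed that the norm of a sum of $m\ge2$ distinct elements of the $d$-fold tensor product of $\Psi$ lies, up to constants, between $m^{1/p}$ and $m^{1/p}(\log m)^{(d-1)(1/2-1/p)}$. We give a shorter proof of their theorem, including its form with arbitrary coefficients. The proof rests on one summation by parts, applied to the squares of the basis functions in $L_{p/2}$. It needs no dyadic decomposition and no multivariate square function, and the same computation covers $p\ge2$ and $p<2$. It also gives their weighted inequalities for the multivariate Haar basis.

## 1. Introduction

This note concerns the norm estimates that govern greedy approximation with respect to a tensor product basis. We first recall where they come from.

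Let $\Psi=\{\psi_k\}_{k=1}^\infty$ be a normalized basis for a real or complex Banach space $X$. For $f\in X$, let $\sigma_m(f,\Psi)$ be the distance from $f$ to the set of linear combinations of $m$ elements of $\Psi$. Let $G_m(f,\Psi)$ be the sum of the $m$ terms in the expansion of $f$ whose coefficients are largest in modulus. The following notion is due to Konyagin and Temlyakov [KT].

**Definition 1.** The basis $\Psi$ is *greedy* if there is a constant $G$ such that, for every $f\in X$ and a suitable resolution of ties,
$$\|f-G_m(f,\Psi)\|\le G\,\sigma_m(f,\Psi),\qquad m=1,2,\dots$$

The model example is the normalized Haar basis for $L_p:=L_p([0,1))$, $1<p<\infty$ (see [T1]). Given a basis $\Psi$ for $L_p$, its tensor product $\Psi^d$ consists of the functions
$$\psi_{\mathbf n}(x):=\psi_{n_1}(x_1)\cdots\psi_{n_d}(x_d),\qquad \mathbf n\in\mathbb N^d,\quad x\in[0,1)^d.$$
When $d\ge2$ and $p\ne2$, the tensor product of Haar bases is not greedy. The loss is a power of $\log m$ with exponent
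$$h(p,d):=(d-1)|1/2-1/p|.$$
The corresponding estimates were obtained by Temlyakov [T2] for $d=2$, $4/3\le p\le4$, and by Wojtaszczyk [W] in general. They are sharp (see [T3]). Kerkyacharian, Picard and Temlyakov extended them to all greedy bases.

**Theorem 1** ([KPT])**.** *Suppose that $1<p<\infty$ and that $\Psi$ is a normalized greedy basis for $L_p$. Let $\Lambda\subset\mathbb N^d$ have $m\ge2$ elements, and let $f=\sum_{\mathbf n\in\Lambda}c_{\mathbf n}\psi_{\mathbf n}$. If $p\ge2$, then*
$$m^{1/p}\min_{\mathbf n\in\Lambda}|c_{\mathbf n}|\ll\|f\|_p\ll m^{1/p}(\log m)^{h(p,d)}\max_{\mathbf n\in\Lambda}|c_{\mathbf n}|. \tag{1.1}$$
*If $p\le2$, then*
$$m^{1/p}(\log m)^{-h(p,d)}\min_{\mathbf n\in\Lambda}|c_{\mathbf n}|\ll\|f\|_p\ll m^{1/p}\max_{\mathbf n\in\Lambda}|c_{\mathbf n}|. \tag{1.2}$$

Here $X\ll Y$ means $X\le CY$ with $C$ depending only on $p$, $d$ and $\Psi$, and $X\asymp Y$ means $X\ll Y\ll X$. The case $m=1$ is trivial and is excluded only because $\log1=0$. Together with a general inequality from [W], Theorem 1 shows that the greedy approximant with respect to $\Psi^d$ is optimal up to a factor of order $(\log m)^{h(p,d)}$. For an application to another greedy algorithm see [DGHKT, Section 7].

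The only earlier proof of Theorem 1 for general greedy bases that we know of is the one in [KPT]. It uses the unconditionality of $\Psi^d$ and square function inequalities, both for single terms and for blocks of terms. The decreasing rearrangement of the coefficients is cut into dyadic blocks, and the block estimates are recombined. This is done in two lemmas, one for each range of $p$, and each lemma leads to its own induction on $d$.

In Section 2 we replace the block argument by one line, (2.7). The square of the square function is *linear* in the numbers $|a_k|^2$, so it is a positive combination of the sums that democracy controls. Both Minkowski's inequality and its reverse apply to positive combinations. Hence upper and lower bounds come from the same computation, and the logarithm appears as a harmonic sum. All the properties of bases that we use are univariate.

The individual tools are known. Removing one variable at a time is the scheme of [W] and [KPT]. Summation by parts is the usual way to derive Lorentz space estimates from democracy (see [AA], [BBGHO]), and harmonic sums arise when two Lorentz norms are compared (see [ABW, Section 1]). Passing to squares is the concavification of [LT, Section 1.d]. Our contribution is to sum by parts after squaring, which makes the blocks unnecessary.

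Section 3 derives the second multivariate theorem of [KPT] from the same argument. Let $h_I$ be the Haar function of a dyadic interval $I$, normalized in $L_\infty$, with the extra index $[0,1]$ reserved for the constant function $1$. For $I=I_1\times\dots\times I_d$ put $h_I(x):=h_{I_1}(x_1)\cdots h_{I_d}(x_d)$.

**Theorem 2** ([KPT]; for $d=1$, [CDH])**.** *Suppose that $1<p<\infty$ and $a>0$. For a set $\Lambda$ of $m\ge2$ such indices put*
$$f:=\sum_{I\in\Lambda}|I|^{-a}h_I,\qquad S:=\sum_{I\in\Lambda}\big\||I|^{-a}h_I\big\|_p^p=\sum_{I\in\Lambda}|I|^{1-ap}.$$
*Then, with constants depending only on $p$, $d$ and $a$,*
$$S\ll\|f\|_p^p\ll(\log m)^{p\,h(p,d)}S\quad\text{if } p\ge2,$$
$$(\log m)^{-p\,h(p,d)}S\ll\|f\|_p^p\ll S\quad\text{if } p\le2.$$

Like [KPT], we start from the characterization of greedy bases in [KT], Khintchine's inequality, and a consequence of a theorem of Kadec and Pełczyński [KP]. The last of these is quoted in [KPT] without proof. For completeness we prove it in Section 4.

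## 2. Proof of Theorem 1

We collect the univariate facts first.

**Definition 2.1.** A basis $\Psi$ is *unconditional* if, for some $K$, all finite sums and all signs $\theta_k=\pm1$ satisfy $\|\sum\theta_ka_k\psi_k\|\le K\|\sum a_k\psi_k\|$. It is *democratic* if, for some $D$, all finite sets with $|A|=|B|$ satisfy $\|\sum_{k\in A}\psi_k\|\le D\|\sum_{k\in B}\psi_k\|$.

**Theorem 2.1** ([KT])**.** *Every normalized greedy basis is unconditional and democratic.*

Put $r:=p/2$, and write $\|F\|_r:=(\int|F|^r)^{1/r}$ also when $r<1$. Khintchine's inequality states that the average of $|\sum\theta_kz_k|^p$ over all signs is comparable to $(\sum|z_k|^2)^{p/2}$, with constants depending only on $p$. Taking $z_k=a_k\psi_k(x)$ and integrating, we get for any unconditional basis for $L_p$
$$\Big\|\sum_ka_k\psi_k\Big\|_p^2\asymp\Big\|\sum_k|a_k|^2|\psi_k|^2\Big\|_r. \tag{2.1}$$
If the basis is also normalized and democratic, then for every finite set $A$
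$$\Big\|\sum_{k\in A}\psi_k\Big\|_p\asymp|A|^{1/p} \tag{2.2}$$
(see [KP], or Section 4).

To treat both ranges of $p$ together, we write
$$X\preceq Y\quad\text{for}\quad\begin{cases}X\ll Y&\text{if }p\ge2,\\ X\gg Y&\text{if }p<2.\end{cases}$$
This relation is transitive and is preserved by sums, integrals and positive powers. The function $t^r$ is convex for $p\ge2$ and concave for $p<2$. So for numbers $t_i\ge0$, functions $F_i\ge0$, and weights $\mu_i\ge0$ with $\sum\mu_i=1$, we have
$$\sum t_i^r\preceq\Big(\sum t_i\Big)^r, \tag{2.3}$$
$$\Big\|\sum F_i\Big\|_r\preceq\sum\|F_i\|_r, \tag{2.4}$$
$$\sum\mu_it_i\preceq\Big(\sum\mu_it_i^r\Big)^{1/r}. \tag{2.5}$$
All three hold with constant $1$. Here (2.4) is Minkowski's inequality, reversed for $r<1$, and (2.5) is Jensen's inequality (see [HLP, Chapters II and VI]).

**Lemma 2.1.** *Let $\Psi$ be a normalized greedy basis for $L_p$, $1<p<\infty$, and put $L:=1+\frac12+\dots+\frac1m$. If $|A|\le m$, then for all coefficients $a_k$*
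$$\sum_{k\in A}|a_k|^p\preceq\Big\|\sum_{k\in A}a_k\psi_k\Big\|_p^p\preceq L^{p/2-1}\sum_{k\in A}|a_k|^p. \tag{2.6}$$

*Proof.* Adding zero terms, we may assume that $A=\{k_1,\dots,k_m\}$, numbered so that $b_j:=|a_{k_j}|^2$ is nonincreasing. Put
$$b_{m+1}:=0,\qquad g_j:=|\psi_{k_j}|^2,\qquad F:=\sum_{j=1}^m b_jg_j.$$
By (2.1), the middle term of (2.6) is comparable to $\int F^r$. Since $\int g_j^r=1$ and $b_j^r=|a_{k_j}|^p$, the left relation is (2.3), integrated.

By (2.1), (2.2) and the monotonicity of $i^{1/r-1}$ in $i$,
$$\|g_1+\dots+g_j\|_r\asymp j\cdot j^{1/r-1}\preceq\sum_{i=1}^ji^{1/r-1}.$$
Now $F=\sum_{j=1}^m(b_j-b_{j+1})(g_1+\dots+g_j)$, and all terms of this sum are nonnegative. Therefore (2.4) gives
$$\|F\|_r\preceq\sum_{j=1}^m(b_j-b_{j+1})\sum_{i=1}^ji^{1/r-1}=\sum_{i=1}^mb_i\,i^{1/r-1}\preceq L^{1-1/r}\Big(\sum_{i=1}^mb_i^r\Big)^{1/r}, \tag{2.7}$$
where the last step is (2.5) with $\mu_i=1/(iL)$ and $t_i=b_i\,i^{1/r}$. Raising (2.7) to the power $r$ gives the right relation. $\square$

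*Proof of Theorem 1.* If $d\ge2$, write $f=\sum_nf_n(x_1,\dots,x_{d-1})\psi_n(x_d)$, a sum of at most $m$ terms. Apply Lemma 2.1 in $x_d$ and integrate over the other variables:
$$\sum_n\|f_n\|_p^p\preceq\|f\|_p^p\preceq L^{p/2-1}\sum_n\|f_n\|_p^p.$$
Each $f_n$ is a combination of at most $m$ elements of $\Psi^{d-1}$, so this step can be repeated. After $d-1$ steps (none if $d=1$) we have
$$\sum_{\mathbf k}\|f_{\mathbf k}\|_p^p\preceq\|f\|_p^p\preceq L^{(d-1)(p/2-1)}\sum_{\mathbf k}\|f_{\mathbf k}\|_p^p, \tag{2.8}$$
where
$$f_{\mathbf k}(x_1):=\sum_{n:\,(n,\mathbf k)\in\Lambda}c_{(n,\mathbf k)}\psi_n(x_1),\qquad\mathbf k\in\mathbb N^{d-1}.$$
Let $m_{\mathbf k}$ be the number of terms in $f_{\mathbf k}$. The right side of (2.1) increases with each $|a_k|$, so (2.2) yields
$$m_{\mathbf k}\min_{\mathbf n\in\Lambda}|c_{\mathbf n}|^p\ll\|f_{\mathbf k}\|_p^p\ll m_{\mathbf k}\max_{\mathbf n\in\Lambda}|c_{\mathbf n}|^p.$$
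Insert this in (2.8), and use $\sum_{\mathbf k}m_{\mathbf k}=m$ and $L\asymp\log m$. Taking $p$-th roots gives (1.1) for $p\ge2$ and (1.2) for $p<2$. At $p=2$ the two statements coincide. $\square$

## 3. Proof of Theorem 2

The normalized Haar basis is greedy [T1], so (2.8) applies to $f$. The indices $\mathbf k$ now correspond to the products $J=I_2\times\dots\times I_d$. Since $\|h_J\|_p=|J|^{1/p}$, the univariate functions in (2.8) are
$$f_J=|J|^{1/p-a}\sum_{I_1:\,I_1\times J\in\Lambda}|I_1|^{-a}h_{I_1}.$$

We use the geometric decay of the coefficients, as in [T1] and [CDH]. At a fixed point $x_1$, the nonzero numbers $|I_1|^{-a}|h_{I_1}(x_1)|$ form a finite subsequence of $1,1,2^a,2^{2a},\dots$. Their $\ell_2$ norm and their $\ell_p$ norm are therefore both comparable to the largest of them. By (2.1),
$$\|f_J\|_p^p\asymp|J|^{1-ap}\int_0^1\sum_{I_1:\,I_1\times J\in\Lambda}|I_1|^{-ap}|h_{I_1}|^p=\sum_{I_1:\,I_1\times J\in\Lambda}|I_1\times J|^{1-ap}.$$
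Hence $\sum_J\|f_J\|_p^p\asymp S$, and (2.8) is the assertion of the theorem. $\square$

## 4. Sums with equal coefficients

This section proves (2.2). The argument is a version of the one in [KP]; compare [A, Lemma 3.8].

**Lemma 4.1.** *Let $\{\varphi_k\}$ be a normalized unconditional basis for $L_p$, $2<p<\infty$, and put $g_k:=|\varphi_k|^2$, $r:=p/2$. For every $m$ there is a set $A$ with $|A|=m$ and $\|\sum_{k\in A}g_k\|_r^r\le2m$.*

*Proof.* Put $\delta:=\inf_k\|g_k\|_1$. For all finite sums,
$$\delta\sum|a_k|^2\le\Big\|\sum|a_k|^2g_k\Big\|_1\le\Big\|\sum|a_k|^2g_k\Big\|_r\le\sum|a_k|^2.$$
If $\delta>0$, then (2.1) makes $L_p$ isomorphic to $\ell_2$, which is false. So $\delta=0$, and $g_k\to0$ almost everywhere along a subsequence.

Fix a nonnegative $F\in L_r$. Along this subsequence, dominated convergence gives
$$\|F+g_k\|_r\le\|\max(F,g_k)\|_r+\|\min(F,g_k)\|_r\le(\|F\|_r^r+1)^{1/r}+o(1).$$
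Thus $\|F+g_k\|_r^r\le\|F\|_r^r+2$ for infinitely many $k$. Starting from $F=0$, choose $m$ distinct indices one after another in this way. $\square$

*Proof of (2.2).* For $p=2$ the claim is immediate from (2.1). For any $p$, (2.1) and (2.3) give $|A|^{1/p}\preceq\|\sum_{k\in A}\psi_k\|_p$. By democracy, it remains to find for each $m$ one set $A$ with $|A|=m$ and
$$\Big\|\sum_{k\in A}\psi_k\Big\|_p\preceq m^{1/p}.$$

For $p>2$, Lemma 4.1 and (2.1) provide such a set.

For $p<2$, put $q:=p/(p-1)>2$. Since $L_p$ is reflexive, the coefficient functionals $\psi_k^*$ form an unconditional basis for $L_q$ with the same constant $K$, and $1\le\|\psi_k^*\|_q\le K$. Apply Lemma 4.1 and (2.1), with exponent $q$, to the basis $\{\psi_k^*/\|\psi_k^*\|_q\}$. We obtain a set $A$ with $|A|=m$ and $\|\sum_{k\in A}\psi_k^*\|_q\ll m^{1/q}$. Then
$$m=\int_0^1\Big(\sum_{k\in A}\psi_k\Big)\Big(\sum_{k\in A}\psi_k^*\Big)\ll m^{1/q}\Big\|\sum_{k\in A}\psi_k\Big\|_p,$$
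so $\|\sum_{k\in A}\psi_k\|_p\gg m^{1/p}$. $\square$

In particular, the constants in Theorem 1 depend on $\Psi$ only through $K$ and $D$.
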